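# Spatial Correlation Robust Inference with an Unknown Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially robust confidence intervals for a mean can be calibrated by a bound $\rho$ on the average pairwise correlation, but they also rely on a known distance. We determine the cost of not knowing it. The data are Gaussian, and correlation is exponential after an unknown linear transformation of the coordinates. Mixtures are allowed, each component having average correlation at most $\rho$. Cost is the relative excess expected length, under independence, over the known-variance interval. For small $\rho$ and large $n$, the cost is bounded over all configurations of $n$ locations in a given dimension. For locations drawn from a bounded density with compact support and $\rho\ge1/n$, the smallest cost among equivariant confidence sets depends sharply on the dimension. In the plane it is asymptotic to an explicit constant divided by $\log(1/\rho)$ as $\rho\to0$, and it is approached by a standard error with inverse-distance weights. In three or more dimensions it is bounded away from zero. If also $n\rho/\log n\to\infty$, valid t-intervals with a positive semidefinite variance estimator, whose weights and critical value depend only on the locations, cannot have vanishing cost even in the plane.

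Key Words: Anisotropy, Confidence interval, HAR, Random field

JEL: C12, C21

## 1 Introduction

Standard errors for spatial data start from a distance between observations, and the right distance is rarely known. Agricultural shocks may reach much further from east to west than from north to south. When the coordinates are place and time, or several economic characteristics, they do not even share a unit. This paper asks what it costs to be agnostic.

We pose the question in the setting of Müller and Watson (2022), henceforth MW. Observations $y_l=\mu+u_l$ are made at locations $s_l\in\mathbb R^d$, $l=1,\dots,n$, and the aim is a confidence interval for $\mu$. Their spatial correlation principal components (SCPC) interval is built from the benchmark correlation $\exp(-c\|h\|)$ at lag $h$. The scalar $c$ is restricted by an upper bound $\rho$ on the average pairwise correlation. As they point out, rotating or rescaling the map leaves the interval unchanged. Stretching the map does change it, although the average correlation makes no reference to distance. We therefore replace $c$ by an arbitrary $d\times d$ matrix $C$,

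$$\sigma_C(h)=\exp(-\|Ch\|),\tag{1}$$

and keep the bound $\rho$. Like MW, we allow mixtures and judge intervals by their expected length under independence.

Existing results constrain the metric or bring in additional data. Conley (1999), Conley and Molinari (2007) and Kelejian and Prucha (2007) allow limited errors in distances, or finitely many candidate distances. MW's Theorem 7 covers $C=c_nC_0$ with $C_0$ fixed and nonsingular, so the ranges of dependence in different directions stay in fixed proportion. Lehner (2026) selects a bandwidth under isotropy, and Young (2026) derives effective sample sizes for given directional ranges. DellaVigna, Imbens, Kim and Ritzwoller (2025) learn which pairs are correlated from auxiliary outcomes. The optimality results of Lazarus, Lewis and Stock (2021) and Dou (2024) concern time series, where there is no direction to choose. We know of no efficiency bound for inference from one outcome when the metric is unknown.

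We obtain four results. The first holds for arbitrary locations. The others are large-sample results for i.i.d. locations from a bounded density with compact support, with $\rho\ge1/n$.

1. For small $\rho$ and large $n$, some valid interval is within a constant factor of the known-variance interval.
2. If $n\rho/\log n\to\infty$, this factor cannot tend to one for any valid t-interval in the class studied by MW. The class contains SCPC, the usual cluster intervals and positive semidefinite kernel intervals.
3. In the plane, the best factor among equivariant confidence sets does tend to one as $\rho\to0$. It does so like that of a Student interval with $\log(1/\rho)/J$ degrees of freedom, where $J$ is an explicit functional of the density. For uniform locations on a rectangle, $J=38/27$.
4. For $d\ge3$ the best factor stays above one, even when $\rho=1/n$.

One calculation explains the last three results. Model (1) includes thin parallel stripes, whose average correlation is of the order of their width. Two points at distance $r$ share a stripe for a fraction of directions proportional to $1/r$. Mixing over directions, as in Matheron's (1973) turning bands, thus gives a faint correlation proportional to $1/\|h\|$. This inflates the variance of $\bar y$, and the information available for detecting it is proportional to

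$$\int_{\rho\le\|h\|\le1}\|h\|^{-2}\,dh .$$

The integral is bounded for $d\ge3$ and diverges logarithmically for $d=2$. The same logarithm drives Córdoba's (1977) estimate for the overlap of thin rectangles in the Kakeya problem. To use it, a variance estimator must give nearby pairs much more weight than it gives to squared residuals, which a positive semidefinite kernel cannot do.

Section 2 states the problem and treats arbitrary locations. Section 3 studies t-statistics, and Section 4 gives the efficiency bounds. Section 5 constructs intervals that approach the planar bound. All proofs are in the appendix.

## 2 Inference with an unknown metric

Let $d\ge2$ and let $s_1,\dots,s_n$ be distinct. Conditional on the locations, $y\sim\mathcal N(\mu\mathbf 1,\Sigma)$ up to an unknown scale. Let $\Sigma(C)$ have entries $\sigma_C(s_l-s_\ell)$, and let $\bar\rho(\Sigma)$ be the average off-diagonal entry of $\Sigma$. Define

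$$\mathcal V^0(\rho)=\{I\}\cup\{\Sigma(C):\bar\rho(\Sigma(C))\le\rho\},$$

and let $\mathcal V(\rho)$ be its convex hull. Its elements describe sums of independent shocks, each with its own metric.

We consider confidence sets $\mathrm{CS}(y)$ that are equivariant to location and scale. Such a set is *valid* on a class if its coverage, conditional on the locations, is at least $1-\alpha$ for every $\Sigma$ in the class. Here $\alpha\in(0,1)$ is fixed and $z=\Phi^{-1}(1-\alpha/2)$. The *relative length* is

$$\mathcal L=\frac{\sqrt n}{2z}\,\mathbb E_{\Sigma=I}\big[\text{Lebesgue measure of }\mathrm{CS}(y)\big],$$

and $\mathcal L_n^*(\rho)$ is its infimum over sets valid on $\mathcal V(\rho)$. The known-variance interval has $\mathcal L=1$.

A *t-interval* has the form

$$\bar y\pm\mathrm{cv}\sqrt{y'Qy/n},\qquad Q\succeq0,\quad Q\mathbf 1=0,\quad\operatorname{tr}Q=1,\tag{2}$$

where $Q$ and $\mathrm{cv}$ may depend on the locations in any way, but not on $y$. Up to normalization, this is the class in Section 3.1 of MW. Write $q=1/\operatorname{tr}Q^2$. For SCPC, $q$ is the number of principal components.

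The first result shows that the problem always has a useful solution.

**Theorem 1.** *There are $\rho_d>0$ and $\bar{\mathcal L}<\infty$, depending only on $d$ and $\alpha$, with the following property. If $\rho+1/n\le\rho_d$, then for any distinct locations some t-interval is valid on $\mathcal V(\rho)$ and has $\mathcal L\le\bar{\mathcal L}$.*

The interval uses a bounded number of clusters, chosen by Matoušek's (1992) partition theorem so that every hyperplane splits only a small fraction of them.

**Remark 2.1.** For arbitrary locations the factor need not approach one. Take the vertices of a regular $n$-gon with $n$ odd. The chords joining $l$ and $\ell$ with $l+\ell\equiv j \pmod n$ are parallel. Very thin stripes in that direction correlate only these pairs, and have $\bar\rho\to1/n$. Averaging over $j$ gives a multiple of $I+\mathbf 1\mathbf 1'/(n-1)$. Under this matrix the residuals have their i.i.d. law and are independent of $\bar y$, whose variance has more than doubled. By concavity of the normal coverage probability in the length, $\mathcal L_n^*(\rho)\ge\sqrt2$ for every $\rho>1/n$.

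The remaining results concern random locations.

**Condition 1.** The $s_l$ are i.i.d. with a bounded density $g$ of compact support, and $\rho=\rho_n\in[1/n,1)$ is nonrandom.

Limits are taken as $n\to\infty$. The abbreviation "w.p.a.1" means with probability approaching one over the draw of the locations.

## 3 Coverage of spatial t-intervals

**Theorem 2.** *Under Condition 1 there are constants $c_1,c_2>0$ such that, w.p.a.1, the following hold for all t-intervals simultaneously.*

*(i) For some $\Sigma\in\mathcal V^0(\rho)$, coverage is at most*

$$c_1\,\mathrm{cv}\left[\Big(\frac{\log(1+q)}{q}\Big)^{1/4}+\Big(\frac{\log n}{n\rho}\Big)^{1/2}\right].$$

*(ii) If $n\rho/\log n\to\infty$, every t-interval that is valid on $\mathcal V^0(\rho)$ has $\mathcal L\ge1+c_2$.*

**Remark 3.1.** No mixtures are involved. Take $\rho=n^{-1/2}$. Then any sequence of t-intervals with $q\to\infty$ and bounded critical values has coverage tending to zero along a sequence of stationary Gaussian models whose average correlation vanishes. So the common scaling of all directions in MW's definition of weak correlation is essential. A different benchmark for the principal components would not help, since the result covers every $Q$.

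**Remark 3.2.** The distortion is large already for small $q$. Let $g$ be uniform on a square, divided into a $j\times j$ grid of clusters. Let correlation run along horizontal stripes of width $w$, with $w\to0$ and $nw\to\infty$. In the limit, the standardized cluster means are identical within rows and independent across rows. The t-statistic of Ibragimov and Müller (2010) then converges to $\sqrt{j+1}\,t_{j-1}$. With nine clusters, the nominal 95% interval has limiting coverage $\mathbb P(2|t_2|\le2.306)\approx63\%$.

**Remark 3.3.** Our lower bounds use matrices $C$ of rank one. This is only a convenience. The models used have $\bar\rho\le\rho/2$ and, for almost every direction, a nonsingular covariance matrix. They can therefore be approximated in total variation by admissible models with nonsingular $C$.

## 4 Efficiency bounds

Let $\Gamma(h)=\int g(s)g(s+h)\,ds$ be the density of $s_1-s_2$. For $d=2$ and a unit vector $\theta$, define

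$$\gamma(\theta)=\int_0^\infty\Gamma(r\theta)\,dr,\qquad J=\frac1{\Gamma(0)}\int\gamma(\theta)^2\,d\theta ,$$

where $d\theta$ is arc length on the unit circle. The function $\gamma$ is continuous, positive and even.

**Theorem 3.** *Suppose Condition 1 holds.*

*(i) If $d=2$ and $\rho\to0$, then*

$$\log(1/\rho)\,\big(\mathcal L_n^*(\rho)-1\big)\ \overset{p}{\to}\ \frac{z^2J}{4}.$$

*(ii) If $d\ge3$, there is $c_3>0$, depending only on $g$ and $\alpha$, such that $\mathcal L_n^*(\rho)\ge1+c_3$ w.p.a.1.*

**Remark 4.1.** A Student interval with $\nu$ degrees of freedom has relative length $1+z^2/(4\nu)+O(\nu^{-2})$. Part (i) thus says that a map with an unknown metric supplies $\log(1/\rho)/J$ degrees of freedom. The restriction $\rho=1/n$ implies that correlation at most doubles the variance of $\bar y$. Even then, $n$ planar observations supply only about $(\log n)/J$ degrees of freedom. In higher dimensions they supply a bounded number.

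**Remark 4.2.** The constant $J$ is affine invariant, as it must be. It equals $2\Gamma(0)$ times the area of the star-shaped set with radial function $\gamma/\Gamma(0)$. For the uniform density on the unit square and an angle $\phi\in[0,\pi/4]$, we have $\gamma=(\frac12-\frac16\tan\phi)/\cos\phi$. Hence

$$J=8\int_0^1\Big(\frac12-\frac t6\Big)^2dt=\frac{38}{27}$$

for the uniform density on any parallelogram.

**Remark 4.3.** The lower bounds apply to all equivariant procedures, including those that estimate the metric, pretest for anisotropy, or replace $\bar y$ by another estimator. They use a mixture over all directions. For the unmixed class $\mathcal V^0(\rho)$, our only lower bound is Theorem 2.

## 5 An inverse-distance confidence interval

Let $d=2$. Fix $\lambda,\eta\in(0,1)$, and set $a=\rho^\lambda$ and $L=\log(1/a)$. Define

$$k(h)=(1+\eta)k_0(h),\qquad k_0(h)=\begin{cases}1,&\|h\|\le a,\\[4pt] \dfrac{\gamma(h/\|h\|)}{\Gamma(0)\,L\,\|h\|},&\|h\|>a.\end{cases}\tag{3}$$

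Let $K$ have unit diagonal and off-diagonal entries $k(s_l-s_\ell)$. With $M=I-\mathbf 1\mathbf 1'/n$, put

$$A=\frac{MKM}{\operatorname{tr}MKM},\qquad m=\frac1{\operatorname{tr}A^2}.$$

The interval is

$$\bar y\pm\mathrm{cv}\sqrt{\max(y'Ay,0)/n},\qquad\mathrm{cv}^2=z^2\Big(1+(1+\eta)\frac{1+z^2}{2m}\Big).\tag{4}$$

To first order, $\mathrm{cv}$ is the Student critical value with $m/(1+\eta)$ degrees of freedom.

**Theorem 4.** *Suppose Condition 1 holds with $d=2$ and $\rho\to0$.*

*(i) The interval (4) is valid on $\mathcal V(\rho)$ w.p.a.1.*

*(ii) Its relative length satisfies*

$$\log(1/\rho)\,(\mathcal L-1)\ \overset p\to\ \frac{(1+\eta)^2}{\lambda}\cdot\frac{z^2+\eta(1+z^2)}4\,J .$$

*(iii) Let $\lambda<1/2$. Uniformly over mixtures of $I$ and the isotropic members $\Sigma(cI)$ of $\mathcal V^0(\rho)$, its expected length is at most $\sqrt{1+\eta}+o_p(1)$ times the length of the interval that uses the true variance of $\bar y$.*

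Taking $\lambda$ near one and $\eta$ near zero gives the bound of Theorem 3(i). By part (iii), giving up a little over half of the degrees of freedom makes the interval nearly efficient throughout MW's benchmark family as well.

**Remark 5.1.** Along any line through the origin, $k_0\Gamma$ and $\Gamma$ have almost the same integral. The estimator thus recovers the full covariance in a long thin stripe from the nearby pairs in it, whatever its direction. The weights reach order $1/(aL)$, so $K$ is far from positive semidefinite. Weights above one also appear in the lugsail windows of Vats and Flegal (2022), where they offset bias in time series. Indefinite estimators also arise in multiway clustering (Cameron, Gelbach and Miller, 2011), which handles finitely many known directions.

**Remark 5.2.** The density need not be known. An $L^2$-consistent histogram of the locations gives uniformly consistent estimates of $\Gamma$ and $\gamma$. Using them changes the entries of $K$ by factors $1+o_p(1)$, uniformly. The proof uses $K$ only through quantities that are homogeneous and monotone in its nonnegative entries, so Theorem 4 continues to hold.

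**Remark 5.3.** The expansion is in $1/\log(1/\rho)$. It identifies the optimal rate, constant and form of the estimator. It does not guarantee coverage of (4) at a particular value such as $\rho=0.02$, and all results assume Gaussian, homoskedastic data.

## A Appendix

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d,g,\alpha,\lambda,\eta$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a correlation matrix $\Sigma=I+R$, write

$$\epsilon=\mathbf 1'R\mathbf 1/n=(n-1)\bar\rho,\qquad v=1+\epsilon=n\operatorname{Var}\bar y .$$

We decompose $u=y-\mu\mathbf 1$ as

$$u=\beta Z+\tilde u,\qquad Z=\mathbf 1'u/\sqrt{nv},\qquad\beta=\Sigma\mathbf 1/\sqrt{nv}.\tag{5}$$

Here $Z$ is standard normal, and $\tilde u$ is independent of $Z$ with covariance $\Sigma-\beta\beta'\preceq\Sigma$.

**Proof of Theorem 1.** Constants in this proof do not involve $g$. Theorem 3.1 of Matoušek (1992) implies the following. For any integer $2\le n_0<n$, the locations can be partitioned into classes with sizes in $[n_0,2n_0)$ such that, for every hyperplane, $O((n/n_0)^{1-1/d})$ classes have points strictly on both sides. Take $n_0=\lfloor n/r\rfloor$ for a large constant $r$. There are then between $r/2$ and $2r$ classes. Let $\Pi$ be the orthogonal projection on their indicators.

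Fix $\Sigma=\Sigma(C)\in\mathcal V^0(\rho)$. Choose a grid of unit cubes, indexed by $i\in\mathbb Z^d$, with no point $Cs_l$ on a boundary. Let $n_i$ be the number of these points in cube $i$. Then

$$e^{-\sqrt d}\sum_in_i^2\le nv\le\sum_{i,i'}n_in_{i'}e^{\sqrt d-\|i-i'\|}\lesssim\sum_in_i^2 .$$

In particular $n_i\lesssim n\sqrt{\rho+1/n}$. A class that meets cube $i$ either lies in it or is split by one of $2d$ hyperplanes. So the total size $N_i$ of the classes meeting cube $i$ satisfies $N_i\lesssim n\vartheta$, where $\vartheta=\sqrt{\rho+1/n}+r^{-1/d}$. Keep only the pairs that share both a class and a cube, and apply the Cauchy–Schwarz inequality:

$$\operatorname{tr}\Pi\Sigma\ge e^{-\sqrt d}\sum_{i:\,n_i>0}n_i^2/N_i\gtrsim v/\vartheta .$$

For large $r$ and small $\rho_d$, this gives $\operatorname{tr}\Pi\Sigma\ge2v$. The inequality also holds for $I$, and it is linear in $\Sigma$. With $Q_0=\Pi-\mathbf 1\mathbf 1'/n\succeq0$, we thus have $\mathbb E[u'Q_0u]\ge v$ on all of $\mathcal V(\rho)$.

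A positive semidefinite quadratic form $X$ in centered Gaussian variables with $\mathbb EX=1$ satisfies $\mathbb Ee^{-X/(2t)}\le(1+1/t)^{-1/2}$. Hence $\mathbb P(X\le t)\le\sqrt{et}$. The interval $\bar y\pm b\sqrt{y'Q_0y/n}$ therefore misses $\mu$ with probability at most $\mathbb P(Z^2>b)+\sqrt{e/b}$. This is below $\alpha$ for large $b$, and $\mathcal L\le b\sqrt{2r}/z$. ∎

From now on Condition 1 holds. Let $\mathcal B$ be a centered ball containing all differences of points in the support of $g$, and let $P(E)=\int_E\Gamma$. The function $\Gamma$ is uniformly continuous, bounded, and positive at zero. For a symmetric convex set $E$, scaling therefore gives $P(E)\asymp\operatorname{vol}(E\cap\mathcal B)$. Hence, for $s$ in the support and $t\ge1$,

$$\mathbb P(s-s_1\in E)\lesssim P(E),\qquad P(tE)\lesssim t^dP(E).\tag{6}$$

We also use the representation

$$\sigma_C=\int_0^\infty 1_{E_t}\,e^{-t}dt,\qquad E_t=\{h:\|Ch\|\le t\}.\tag{7}$$

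Statements that involve $k$ or $K$ assume $d=2$ and $\rho\to0$. In that case $L\to\infty$, $L\le\log n$, and

$$k\lesssim n^\lambda,\qquad\int_{\mathcal B}(k+k^2)\lesssim\frac1L,\qquad\int k^2\Gamma\sim\frac{(1+\eta)^2J}L .\tag{8}$$

The next lemma is a moment bound of the type in Kim and Vu (2000).

**Lemma 5.** *Let $X$ be the sum of $f(s_{l_1},\dots,s_{l_j})\ge0$ over all $j$-tuples of distinct indices, with $j\le4$. Suppose that for every nonempty $T\subset\{1,\dots,j\}$,*

$$n^{j-|T|}\,\mathbb E[f(s_1,\dots,s_j)\mid s_i,\ i\in T]\le\Delta .$$

*Then for any $\kappa,N>0$, uniformly in $f$,*

$$\mathbb P\big(|X-\mathbb EX|>n^{-\kappa}\mathbb EX+2n^{3\kappa}\Delta\big)=O_{\kappa,N}(n^{-N}).$$

*Proof.* For even $p$, expand $\mathbb E(X-\mathbb EX)^p$ as a sum over $p$ tuples. A term vanishes unless each tuple shares an index with another, so the tuples form at most $p/2$ connected groups. Bound $|f-\mathbb Ef|$ by $f+\mathbb Ef$. Order each group so that every tuple after the first meets an earlier one, and integrate in reverse order. After summing over its new indices, a first tuple contributes at most $2\mathbb EX$ and any other at most $2\Delta$. The number of coincidence patterns depends only on $p$. So the moment is at most a constant, depending on $p$, times $(\sqrt{\Delta\mathbb EX}+\Delta)^p$. Apply Markov's inequality at $n^\kappa(\sqrt{\Delta\mathbb EX}+\Delta)$ with $p\ge N/\kappa$. ∎

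Let $\sigma$ be any mixture of the functions $\sigma_C$ and the zero function. Let $R$ have zero diagonal and off-diagonal entries $\sigma(s_l-s_\ell)$. Put

$$x=(n-1)\int\sigma\Gamma,\qquad x_k=(n-1)\int k\sigma\Gamma .$$

**Lemma 6.** *There is $\kappa>0$ such that, with $r_n=n^{-\kappa}$, w.p.a.1 and for all such $\sigma$:*

*(a) $|\epsilon-x|\le r_n(1+x)$;*

*(b) $n^{-1/2}\|R\mathbf 1\|\lesssim\sqrt x+x+r_n$;*

*(c) $|n^{-1}\operatorname{tr}KR-x_k|\le r_n(1+x+x_k)$;*

*(d) $n^{-1}\|KR\|_F\lesssim L^{-1/2}\big(\sqrt x+x+\sqrt{\min(1,x_k)}\big)+r_n$.*

*Proof.* The left sides are convex in $\sigma$ and the right sides are concave. By (7), it suffices to treat indicators of centered, possibly degenerate, ellipsoids.

First fix a symmetric convex $E$ and let $\sigma=1_E$. By (6), summing over an index linked to a given one by a factor of $R$ costs $O(x)$ in conditional expectation. So Lemma 5 applies as follows.

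- $\mathbf 1'R\mathbf 1$ has mean $nx$ and $\Delta\lesssim1+x$.
- $\|R\mathbf 1\|^2-\mathbf 1'R\mathbf 1$ has mean $O(nx^2)$ and $\Delta\lesssim(1+x)^2$.
- $\operatorname{tr}KR$ has mean $nx_k$ and $\Delta\lesssim n^\lambda(1+x)$.

For (d), the Cauchy–Schwarz inequality gives $\|KR\|_F\le\sqrt{n\epsilon}+\sqrt Y$, where

$$Y=\sum_{i\ne l,\ l\ne j,\ j\ne j'}K_{il}^2R_{lj}R_{jj'} .$$

Split $Y$ into five sums according to which indices coincide. By (6) and (8), the sum with distinct indices has mean $O(n^2x^2/L)$. The three sums with exactly one of $j'=l$, $i=j$, $i=j'$ have mean $O(n^2x/L)$. The sum with $i=j$ and $j'=l$ has mean at most

$$n^2\int_Ek^2\Gamma\lesssim n^2\min(L^{-1},n^{\lambda-1}x_k)\lesssim n^2L^{-1}\min(1,x_k).$$

Each of the five has $\Delta\lesssim(n^{2\lambda}+n)(1+x)^2$. Indeed, the factor $K_{il}^2$ is either bounded by $O(n^{2\lambda})$ or used to sum over one free index at cost $O(n)$. The other free indices, at most two, are reached through factors of $R$. Thus, for small $\kappa$, (a)–(d) hold for a fixed $E$ outside an event of probability $O(n^{-N})$, for every $N$.

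Now let $E=\{h:h'Bh\le1\}$ with $B\succeq0$. If $\|B\|\le n^4$, choose $\tilde B\succeq0$ from a net of polynomial size with $|h'(B-\tilde B)h|\le n^{-2}$ on $\mathcal B$, and set

$$E_\pm=\{h\in\mathcal B:h'\tilde Bh\le1\pm n^{-2}\}.$$

If $\|B\|>n^4$, take $E_-=\emptyset$ and $E_+=\{h\in\mathcal B:|\theta'h|\le2n^{-2}\}$, where $\theta$ comes from a polynomial net and approximates the leading eigenvector of $B$. In both cases $E_-\subset E\cap\mathcal B\subset E_+$ and $P(E_+)-P(E_-)\lesssim n^{-2}$. So $x$ and $x_k$ differ between $E_-$ and $E_+$ by $O(n^{\lambda-1})$. All four statistics are monotone in $E$. A union bound over the sets $E_\pm$ completes the proof, after decreasing $\kappa$. ∎

We next construct the least favorable direction of departure from independence.

**Lemma 7.** *W.p.a.1 there is a mixture $I+\bar\epsilon H$ of members of $\mathcal V^0(\rho)$ such that $\bar\epsilon\asymp n\rho$, $H$ has zero diagonal, and*

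$$\mathbf 1'H\mathbf 1=n,\qquad\|H\mathbf 1\|^2\lesssim n,\qquad0\le H_{l\ell}\lesssim\frac1{n\max(\rho,\|s_l-s_\ell\|)}.$$

*If $d\ge3$, then $\|H\|_F^2\lesssim1$ w.p.a.1. If $d=2$ and $\rho\to0$, then $\|H\|_F^2=(1+o_p(1))\log(1/\rho)/J$.*

*Proof.* Let $w=c_0\rho$ and $\sigma_\theta(h)=\exp(-|\theta'h|/w)$ for unit vectors $\theta$. Uniformly in $\theta$, $\int\sigma_\theta\Gamma\asymp w$. For a small constant $c_0$, Lemma 6(a) shows that all these models have $\bar\rho\le\rho/2$.

Let $\bar\sigma$ be their average over $\theta$. Use the uniform distribution if $d\ge3$. If $d=2$, use the density proportional to $\gamma(\theta^\perp)$, where $\theta^\perp$ is $\theta$ rotated by a right angle. In both cases $\bar\sigma(h)\lesssim w/\max(w,\|h\|)$. Let $\bar R$ and $\bar\epsilon$ correspond to $\bar\sigma$, and set $H=\bar R/\bar\epsilon$. Lemma 6(a) gives $\bar\epsilon\sim n\int\bar\sigma\Gamma\asymp n\rho$. The displayed claims follow from this and Lemma 6(b).

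Let $f=\bar\sigma/\int\bar\sigma\Gamma$, so that $f(h)\lesssim1/\max(\rho,\|h\|)$ and

$$\|H\|_F^2\sim n^{-2}\sum_{l\ne\ell}f(s_l-s_\ell)^2 .$$

The right side has mean $(1-1/n)\int f^2\Gamma$ and variance

$$O\Big(n^{-1}\Big(\int_{\mathcal B}f^2\Big)^2+n^{-2}\int_{\mathcal B}f^4\Big).$$

If $d\ge3$, the two integrals are $O(1)$ and $O(n)$, which proves the claim.

If $d=2$, they are $O(\log n)$ and $O(n^2)$, so the variance is bounded. As $w\to0$, we have $(4w)^{-1}\int\sigma_\theta\Gamma\to\gamma(\theta^\perp)$ uniformly in $\theta$. As $\|h\|/w\to\infty$, the function $\theta\mapsto\sigma_\theta(h)$ concentrates at the two unit vectors orthogonal to $h$, and

$$\frac1{4w}\int\gamma(\theta^\perp)\sigma_\theta(h)\,d\theta\sim\frac{\gamma(h/\|h\|)}{\|h\|}$$

uniformly in the direction of $h$. Thus $f(h)\sim\gamma(h/\|h\|)/(\|h\|\int\gamma^2)$. Polar coordinates now give $\int f^2\Gamma\sim\log(1/\rho)/J$. ∎

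Let $\Psi(t)=2\Phi(t)-1$ for $t\ge0$. It is strictly concave, with $\Psi''(z)=-z\Psi'(z)$. For an equivariant confidence set, let $W$ be $\sqrt n/2$ times its measure. Then $W$ is a function of the residuals $My$. Write $\mathbb E_0$ for expectation under $\Sigma=I$, so that $\mathbb E_0W=z\mathcal L$.

Given the residuals, $\sqrt n\,\bar y$ is normal with variance $n/(\mathbf 1'\Sigma^{-1}\mathbf 1)$. Among sets of given measure, an interval centered at the mean has the largest normal probability. So for nonsingular $\Sigma$,

$$\text{coverage}\le\mathbb E_\Sigma\,\Psi\Big(W\sqrt{\mathbf 1'\Sigma^{-1}\mathbf 1/n}\Big).\tag{9}$$

Let $D(t)=\Psi(z)+\Psi'(z)(t-z)-\Psi(t)$, which is convex and vanishes only at $z$. By (9), validity at $I$ implies

$$\mathbb E_0D(W)\le z\Psi'(z)(\mathcal L-1).\tag{10}$$

The next lemma combines (10) with a two-point argument in the style of Chapman and Robbins (1951) and Low (1997).

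**Lemma 8.** *Let $H$ be symmetric with $\mathbf 1'H\mathbf 1=n$, $\|H\mathbf 1\|^2\le bn$ and $\|H\|_F^2\le\nu$. If a confidence set is valid at $I+tH$ for all $0\le t\le\nu^{-1/2}/10$, then*

$$\mathcal L-1\ge(1-o(1))\frac{z^2}{4\nu}\qquad\text{as }\nu\to\infty,$$

*where the $o(1)$ term depends only on $\nu$, $b$ and $\alpha$.*

*Proof.* Constants here may depend on $b$. We may assume $\mathcal L-1\le z^2/(4\nu)$. Fix a small $\tau\in(0,1/10)$ and let $t=\tau/\sqrt\nu$. By (10),

$$\mathbb E_0\big[(W-z)^2;\,|W-z|\le\tau\big]\le(2+O(\tau))(\mathcal L-1),\qquad\mathbb P_0(|W-z|>\tau)=O_\tau(1/\nu).$$

Let $\Lambda$ be the likelihood ratio of the residuals under $I+tH$ against $I$. The eigenvalues $\delta_i$ of $tMHM$ satisfy $\sum\delta_i^2\le\tau^2$, and

$$\mathbb E_0\Lambda^p=\prod_i(1+\delta_i)^{-(p-1)/2}\big(1-(p-1)\delta_i\big)^{-1/2}.$$

Hence $\mathbb E_0(\Lambda-1)^2\le\tau^2/2+O(\tau^4)$ and $\mathbb E_0\Lambda^4\le2$.

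Since $(I+tH)^{-1}\preceq I-tH+2t^2H^2$, the square root in (9) is at most $\varrho=1-t/2+bt^2$. Validity at $I+tH$ therefore gives

$$\Psi(z)\le\mathbb E_0\Psi(\varrho W)+\mathbb E_0\big[(\Lambda-1)\big(\Psi(\varrho W)-\Psi(\varrho z)\big)\big].$$

By concavity, the first term is at most $\Psi(z)-z\Psi'(z)t/2+O(1/\nu)$. In the second term, use the Cauchy–Schwarz inequality on $\{|W-z|\le\tau\}$ and Hölder's inequality with exponents $4$ and $4/3$ on its complement. This bounds it by

$$(1+O(\tau))\Psi'(z)\,\tau\sqrt{\mathcal L-1}+O_\tau(\nu^{-3/4}).$$

It follows that $(1+O(\tau))\sqrt{\mathcal L-1}\ge z/(2\sqrt\nu)-O_\tau(\nu^{-3/4})$. Let $\nu\to\infty$ and then $\tau\to0$. ∎

**Proof of Theorem 2.** By Chernoff's bound and a union bound over dyadic radii, w.p.a.1 every location has $O(nt^2+\log n)$ others within distance $t$, for all $t\ge1/n$. Work on this event and that of Lemma 7.

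Let $r^2=\log(1+q)/q$. Since $1\le q\le n$, we have $r^2\ge(\log n)/n$. Write $H=H_1+H_2$, where $H_1$ keeps the pairs at distance at most $r$. Summing over dyadic shells shows that the row sums of $H_1$ are $O(r+\log n/(n\rho))$ and that $\|H_2\|_F^2\lesssim\log(1+q)$. Because $Q\succeq0$,

$$|\operatorname{tr}QH|\le\|H_1\|\operatorname{tr}Q+\|H_2\|_F\|Q\|_F\lesssim r+\frac{\log n}{n\rho}.$$

Under the mixture of Lemma 7, the averages of $\operatorname{tr}Q\Sigma$ and $v$ are $1+\bar\epsilon\operatorname{tr}QH$ and $1+\bar\epsilon$. So some component $\Sigma\in\mathcal V^0(\rho)$ has

$$b:=\frac{\operatorname{tr}Q\Sigma}v\le\frac1{\bar\epsilon}+|\operatorname{tr}QH|\lesssim r+\frac{\log n}{n\rho}.$$

In the notation of (5), $\beta'Q\beta+\mathbb E[\tilde u'Q\tilde u]=bv$. Coverage requires

$$\sqrt v\,|Z|\le\mathrm{cv}\big(\sqrt{bv}\,|Z|+\|Q^{1/2}\tilde u\|\big).$$

If $\mathrm{cv}\sqrt b\le1/2$, this implies $|Z|\le2\,\mathrm{cv}\|Q^{1/2}\tilde u\|/\sqrt v$. By independence, that event has probability at most $2\,\mathrm{cv}\sqrt b$. If $\mathrm{cv}\sqrt b>1/2$, the same bound is trivial. This proves (i).

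If (ii) fails, then along a subsequence there are designs satisfying (i) and valid t-intervals with $\mathcal L\to1$. By (10), $W=\mathrm{cv}\|Q^{1/2}u\|$ converges in probability to $z$ under $\Sigma=I$. Every $L^p$ norm of the norm of a centered Gaussian vector is bounded by a constant times its mean. Hence $\mathrm{cv}^2=\mathbb E_0W^2\to z^2$ and $2\,\mathrm{cv}^4/q=\operatorname{Var}_0W^2\to0$. By (i), worst-case coverage tends to zero, a contradiction. ∎

The last lemma makes Remark 5.1 precise.

**Lemma 9.** *Uniformly over $C$ with $\int\sigma_C\Gamma\lesssim\rho$,*

$$\int k_0\sigma_C\Gamma\ge(1-o(1))\int\sigma_C\Gamma .$$

*If also $C=cI$ and $\lambda<1/2$, then $\int k_0\sigma_C\Gamma\le(1+o(1))\int\sigma_C\Gamma$.*

*Proof.* In (7), $P(E_1)\le e\int\sigma_C\Gamma\lesssim\rho$. By (6), the levels $t>L$ contribute a fraction $o(1)$ of $\int\sigma_C\Gamma$. So it suffices to prove the first claim for the indicator of an ellipse $E$ with $P(E)\lesssim L^2\rho$.

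Let $b=\min\gamma/(\Gamma(0)L)$, so that $k_0\ge1$ on the disc of radius $b$. If $E$ lies in this disc, we are done. Otherwise its major semi-axis exceeds $b$. Its minor semi-axis $w$ then satisfies $b\min(w,b)\lesssim L^2\rho$, so $w\lesssim L^3\rho=o(a)$.

Let $\theta$ be the direction of the major axis. Slice $E$ into segments $\{r\theta+p\theta^\perp:|r|\le r_p\}$ with $|p|\le w$. If $r_p\le b/2$, then $k_0\ge1$ on the segment. Otherwise the segment contains the range $a<|r|\le b/2$. On that range, uniformly,

$$k_0\Gamma=(1+o(1))\frac{\gamma(\theta)}{L|r|}.$$

Since $\log(b/(2a))\sim L$, the integral of $k_0\Gamma$ over the segment is at least $(2-o(1))\gamma(\theta)$. By uniform continuity, the integral of $\Gamma$ over the whole line containing it is $2\gamma(\theta)+o(1)$. Integrating over $p$ proves the first claim.

If $C=cI$, then $\int\sigma_C\Gamma\lesssim\rho$ forces $|c|\gtrsim\rho^{-1/2}$. We have $k_0=1$ on $E_t$ for $t\le|c|a$, and $|c|a\gtrsim\rho^{\lambda-1/2}$. The other levels contribute $O\big(a^{-1}P(E_1)\int_{|c|a}^\infty t^2e^{-t}dt\big)=o(P(E_1))$. ∎

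**Proof of Theorem 4.** All statements hold w.p.a.1, uniformly over $\Sigma=I+R\in\mathcal V(\rho)$.

*The matrix $A$.* By (8) and Bernstein's inequality, all row sums of $K$ are $O(n/L)$. Hence $\|K\|\lesssim n/L$, and

$$\operatorname{tr}MKM=n(1+O(1/L)),\qquad\|MKM\|_F^2=\|K\|_F^2+O(n^2/L^2).$$

Lemma 5 with $\Delta\lesssim n^{2\lambda}+n$ gives $\|K\|_F^2\sim n^2\int k^2\Gamma$. Therefore

$$m\sim\frac{L}{(1+\eta)^2J},\qquad\|A\|\lesssim\frac1m .\tag{11}$$

In particular, $r_n$ is smaller than every power of $1/m$.

*Bias and variance.* Expanding $M$ and using the row sum bound,

$$\operatorname{tr}AR=(1+O(1/L))\,n^{-1}\operatorname{tr}KR+O(\epsilon/L),\tag{12}$$

$$\|AR\|_F\lesssim n^{-1}\|KR\|_F+L^{-1}n^{-1/2}\|R\mathbf 1\| .$$

By Lemma 6(a), each component of $\Sigma$ satisfies the hypothesis of Lemma 9. So $x_k\ge(1+\eta-o(1))x$. Lemma 6(a),(c) and (12) then give $\operatorname{tr}AR-\epsilon\ge\eta x_k/2-O(r_n)$.

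Put $\delta=\min(1,x_k/v)$ and $\omega=\sqrt\delta+m^{-2}$. Since $v\asymp1+x$ and $x\le x_k$, we have $\sqrt x+x+\sqrt{\min(1,x_k)}\lesssim v\sqrt\delta$. With Lemma 6(b),(d), we obtain

$$\frac{\operatorname{tr}A\Sigma}v\ge1+\frac{\eta\delta}2-O(m^{-2}),\qquad\frac{\|A\Sigma\|_F}v\le\frac{1+O(\omega)}{\sqrt m},\qquad\frac{\|R\mathbf 1\|}{\sqrt n\,v}\lesssim\omega .\tag{13}$$

*Coverage.* By (5), $u'Au/v=\operatorname{tr}A\Sigma/v+\xi+\zeta$, where

$$\xi=\frac{\tilde u'A\tilde u-\mathbb E[\tilde u'A\tilde u]}v,\qquad\zeta=\frac{2Z\beta'A\tilde u+(Z^2-1)\beta'A\beta}v .$$

The variable $\xi$ is independent of $Z$. Since the covariance of $\tilde u$ is dominated by $\Sigma$,

$$\mathbb E\xi^2\le2\operatorname{tr}(A\Sigma A\Sigma)/v^2\le2(1+O(\omega))/m .$$

Because $A\mathbf 1=0$, we may replace $\beta$ in $\zeta$ by $\beta_1=R\mathbf 1/\sqrt{nv}$, and $\|\beta_1\|^2\lesssim\omega^2v$. By (11) and (13),

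$$\mathbb E\zeta^2\lesssim v^{-2}\big(\|A\|\,\|A\Sigma\|_F\|\beta_1\|^2+\|A\|^2\|\beta_1\|^4\big)\lesssim\omega^2m^{-3/2}.$$

Both $\xi$ and $\zeta$ are quadratic polynomials in Gaussian variables, so their $L^p$ norms are bounded by constant multiples of their $L^2$ norms. Thus $\mathbb E|\xi|^3\lesssim m^{-3/2}$. Taking $p=16$ gives $\mathbb P(|\zeta|>\omega m^{-5/8})\lesssim m^{-2}$. Also $\omega m^{-5/8}\le\eta\delta/4+O(m^{-5/4})$.

Let $F(t)=\mathbb P(Z^2>t)$ for real $t$. The noncoverage probability is then at most

$$\mathbb EF(t_0+\mathrm{cv}^2\xi)+O(m^{-2}),\qquad t_0=\mathrm{cv}^2\big(1+\eta\delta/4-O(m^{-5/4})\big).$$

For large $m$, $t_0\in[z^2,2z^2]$. The function $F$ is bounded, and smooth near this range. Its second-order Taylor expansion at $t_0$ therefore has a cubic remainder bound on the whole line. Moreover, $F''$ is positive and decreasing on $(0,\infty)$, and

$$\psi:=z^4F''(z^2)=-\tfrac12F'(z^2)\,z^2(1+z^2)>0 .$$

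Hence, for some constant $c>0$,

$$\mathbb EF(t_0+\mathrm{cv}^2\xi)\le F(t_0)+\psi/m+O(\omega/m)+O(m^{-3/2}),$$

$$F(t_0)\le\alpha-(1+\eta)\psi/m-c\delta+O(m^{-5/4}).$$

The term $O(\omega/m)$ is at most $c\delta+O(m^{-2})$. So noncoverage is at most $\alpha-\eta\psi/m+O(m^{-5/4})$, which is below $\alpha$ for large $m$. This proves (i).

*Length.* Under $\Sigma=I$, $u'Au$ has mean one and variance $2/m$. For all real $t$,

$$\sqrt{\max(1+t,0)}=1+t/2-t^2/8+O(|t|^3).$$

Therefore

$$\mathcal L=\frac{\mathrm{cv}}z\Big(1-\frac1{4m}+O(m^{-3/2})\Big)=1+\frac{z^2+\eta(1+z^2)}{4m}+O(m^{-3/2}).$$

Part (ii) follows from (11) and $L=\lambda\log(1/\rho)$.

For (iii), the second claim of Lemma 9, Lemma 6 and (12) give $\operatorname{tr}A\Sigma\le(1+\eta+o(1))v$. By (13),

$$\mathbb E\max(u'Au,0)\le\operatorname{tr}A\Sigma+\sqrt2\,\|A\Sigma\|_F\le(1+\eta+o(1))v .$$

Jensen's inequality and $\mathrm{cv}\to z$ complete the proof. ∎

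**Proof of Theorem 3.** Take $H$ from Lemma 7. Then $I+tH\in\mathcal V(\rho)$ for $0\le t\le\bar\epsilon$, and $\bar\epsilon$ is bounded away from zero. So Lemma 8 applies w.p.a.1 with any sufficiently large upper bound $\nu$ on $\|H\|_F^2$.

For $d\ge3$, take $\nu$ to be a large constant. This gives (ii) with $c_3=z^2/(8\nu)$.

For $d=2$, take $\nu=(1+\tau)\log(1/\rho)/J$ with $\tau>0$ arbitrary. This gives the lower bound in (i). The upper bound follows from Theorem 4(i),(ii), with $\lambda$ arbitrarily close to one and $\eta$ arbitrarily close to zero. ∎
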